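# Temporal Explorability Games on a Fixed Arena

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game on a temporal graph has two ingredients: an arena, and a timetable that says when each edge is available. We ask which arenas make such games hard. We fix the arena and the objective (reachability, explorability or generalized reachability), and take as input only the timetable and a deadline.

We classify all one-player arenas by how pebbles, moving simultaneously and without collisions, can be permuted in the components relevant to the objective. For timetables in existential Presburger arithmetic, the game is PSPACE-complete if five pebbles can be shuffled, and in the polynomial hierarchy if two pebbles cannot be swapped. Otherwise it is ⊕P-hard and lies in the polynomial hierarchy extended by modular counting. For reachability and explorability, these three cases can be told apart in polynomial time. The criterion for the polynomial hierarchy remains valid with an adversary, but he can make an arena of the intermediate kind PSPACE-complete. Finally, one-player explorability is PSPACE-hard on a fixed arena in which only one edge depends on time.

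## 1 Introduction

In a game on a temporal graph, two players move a token along edges whose availability changes over time. The token must move at every step. Player 1 wants to reach a target, to explore all vertices or, more generally, to visit each of several target sets. The timetable is given *explicitly*, as a list of snapshots, or *symbolically*, by formulas of existential Presburger arithmetic (∃PA).

Austin, Bose, Mazzocchi and Totzke [2, Theorem 9] proved that symbolic games are PSPACE-hard even without an adversary. Their reduction adds a gadget to the arena for every quantifier of a Boolean formula. With a bounded number of temporal edges, it therefore gives hardness only for a bounded level of the polynomial hierarchy [2, Corollary 10]. This raises the question of what the arena contributes to the complexity. In a transport or communication network, for instance, the links stay the same while the schedule varies.

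> *If the arena is fixed and only the timetable varies, which arenas are hard?*

Three one-player examples show the possible answers. In each, attach a sink to the given graph and ask whether the result can be explored. Every edge, including every loop, is subject to the timetable.

- On an undirected path of any fixed length, the problem is in the polynomial hierarchy.
- On a directed 7-cycle with a loop at each vertex, the game can count modulo 2, 3, 5 and 7. Adding these four kinds of counting to the polynomial hierarchy suffices to solve it.
- After adding any one further edge to that cycle, the problem is PSPACE-complete.

The game has only one token, but the difference is visible when we put several pebbles on the static graph and move them all at once. On the path, pebbles at even distance keep their linear order. On the cycle, pebbles keep their cyclic order. The additional edge lets them overtake each other.

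**Related Work.** Symbolic temporal games were introduced in [3]. Temporal exploration has been studied on restricted classes of underlying graphs, such as those of small pathwidth [8], but there the graph grows with the input.

For a fixed arena, the winning sequences of snapshots form a regular language. The complexity of a regular language is governed by the groups in its syntactic monoid, both for explicit inputs [4, 5] and for succinct ones [9, 12]. This theory already implies that *some* fixed arena is PSPACE-hard, and it gives an algebraic test. It does not say which graphs pass the test. The monoid can be exponentially large, and the corresponding tests are PSPACE-complete even for deterministic automata [14].

The closest graph-theoretic results concern particular shapes. Constant-width grids and upward planar monotone circuits lead to AC⁰ [6, 7]. Constant-width cylindrical branching programs and circuits stay within ACC⁰ [11]. Our classification covers every directed graph.

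Pebble motion has been studied by Wilson [18], with simultaneous rotations by Yu and Rus [19], and through flow semigroups by Horváth, Nehaniv and Podoski [13]. In these models a pebble may stand still. Ours may not, and our main tool is an auxiliary graph on which Wilson's theorem becomes applicable.

**Contributions.** The table summarizes the classification. Here $r$ is the largest prime number of pebbles that can be rotated, and $\langle r\rangle$ adds counting modulo the primes up to $r$. Section 2 gives the definitions. All upper bounds assume that the input includes a deadline.

| In the relevant components | Explicit | Symbolic | Players |
|---|---|---|---|
| two pebbles cannot be swapped | in AC⁰ | in PH | one or two |
| two can be swapped, five cannot be shuffled | in AC⁰⟨r⟩, MODₚ-hard for all primes $p\le r$ | in PH⟨r⟩, ModₚP-hard for all primes $p\le r$ | one |
| five can be shuffled | NC¹-complete | PSPACE-complete | one or two |

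Specifically:

1. We classify all one-player arenas (Theorem 12). Two and five pebbles determine the row, however large the arena is. For reachability and explorability, the row can be computed in polynomial time (Corollary 13).
2. With an adversary, all lower bounds and the first row remain valid (Lemma 8 and Theorem 15). However, an arena of the middle row can become PSPACE-complete (Theorem 16). We do not classify that row for two players.
3. On a fixed one-player arena, one temporal edge suffices for PSPACE-hardness of symbolic explorability, and two suffice for reachability (Theorem 17). The previous bound was $\Sigma^P_m$-hardness with about $11m/2$ temporal edges [2, Corollary 10].

## 2 Notations

Graphs are finite and directed, and may have loops, unless stated otherwise. Permutations and relations are multiplied from left to right.

**Definition 1 (Boards and timetables).** A *board* $\mathcal B$ consists of a graph $H=(V,A)$, a partition $V=V_1\uplus V_2$ between the players, an initial vertex $s$, and target sets $F_1,\dots,F_m\subseteq V$. It is *one-player* if $V_2=\emptyset$. *Reachability* is the case $m=1$. *Explorability* is the case where the targets are all the singletons.

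A *timetable* with *deadline* $h$ is a sequence of snapshots $\sigma_0,\dots,\sigma_{h-1}\subseteq A$. The token starts on $s$. At time $t$, the owner of its vertex moves it along an edge of $\sigma_t$. The play ends at time $h$, or earlier if no move is available. Player 1 wins if and only if every target set has been visited.

The problem $\mathrm{Solve}(\mathcal B)$ asks whether Player 1 has a winning strategy for a given timetable. The *explicit* encoding lists the snapshots as bit vectors. The *symbolic* encoding gives $h$ in binary and, for each edge, an ∃PA formula that holds at a time $t<h$ exactly if the edge is in $\sigma_t$.

Evaluating an ∃PA formula at a given time is in NP. Conversely, a set of times below $h$ that is described by a Boolean circuit has an ∃PA definition of polynomial size: quantify one 0/1 variable for each bit of the time and each gate. Our reductions may therefore describe timetables by circuits.

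**Definition 2 (Relevant components).** A strongly connected component $C$ of $H-F_j$ is *relevant* if some walk from $s$ passes through $C$, visits all target sets, and meets $F_j$ only in its last vertex.

Two walks $w,w'$ are *disjoint* if $w(t)\ne w'(t)$ at all times $t$. A *placement* of $k$ pebbles is a tuple $x=(x_1,\dots,x_k)$ of distinct vertices. We write $x\xrightarrow{T}y$ if there are pairwise disjoint walks of length $T$ from $x_i$ to $y_i$, for $i=1,\dots,k$. For a permutation $\pi$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(k)})$.

**Definition 3 (Realised groups).** A graph *realises* a permutation group $G$ on $\{1,\dots,k\}$ if there are a placement $x$ and one length $T\ge1$ such that $x\xrightarrow{T}x_\pi$ for all $\pi\in G$. The graph

- *rotates* $p$ pebbles if it realises the group $\mathbb Z_p$ generated by a $p$-cycle;
- *swaps* if it rotates two pebbles;
- *shuffles* if it realises the alternating group $\mathrm{Alt}(5)$ on five pebbles.

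A board has one of these properties if some relevant component has it. Let $r(\mathcal B)$ be the largest prime $p$ such that $\mathcal B$ rotates $p$ pebbles, or $1$ if there is none.

The common length matters. Two pebbles on a single undirected edge exchange places at every step, but they have no choice, so this graph does not swap. By discarding pebbles, we see that the restriction of a realised group to an orbit is again realised.

**Complexity classes.** The class AC⁰⟨r⟩ is given by constant-depth polynomial-size circuits with additional MODₚ gates for primes $p\le r$. The class PH⟨r⟩ is given by fixed formulas built from polynomial-time predicates, Boolean connectives and quantifiers over strings of polynomial length. The quantifiers are $\exists$, $\forall$, and counting modulo primes $p\le r$. Thus AC⁰⟨1⟩ = AC⁰ and PH⟨1⟩ = PH. Hardness refers to AC⁰ many-one reductions for explicit inputs and polynomial-time many-one reductions for symbolic ones.

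We use three known results.

**Fact A** (Wilson [18]). Let $\Gamma$ be a 2-connected simple undirected graph, other than a cycle and one exceptional graph, which has seven vertices and is not regular. Put pebbles on all vertices but one. Every even permutation of the pebbles can be obtained by repeatedly moving a pebble along an edge to the empty vertex.

The *word problem* of a finite group asks whether $g_1\cdots g_N=1$. In its succinct version, $N$ is given in binary and the map $i\mapsto g_i$ by a circuit.

**Fact B** ([4, 9, 12]). The word problem of $\mathrm{Alt}(5)$ is NC¹-hard, and its succinct version is PSPACE-hard. For a prime $p$, the word problem of $\mathbb Z_p$ is MODₚ-hard, and its succinct version is ModₚP-hard.

**Fact C** (Straubing, Thérien and Thomas [16]). Let $M$ be a finite monoid in which every subgroup is solvable and has order without prime divisors above $r$. Every language recognised by $M$ is definable in first-order logic over ordered positions, extended by quantifiers that count modulo primes $p\le r$. For $r=1$, this is the theorem of Schützenberger, McNaughton and Papert.

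## 3 Pebbles on Static Graphs

We first show that a graph realising a large group also realises certain small ones. The idea is to let a pebble "stand still" by running around a closed walk.

Fix a graph and a length $T\ge1$. A *lane* is an infinite walk $\ell$ with $\ell(t+T)=\ell(t)$ for all $t$. Write $x\Rightarrow y$ if $x\xrightarrow{nT}y$ for some $n\geq 0$.

Let $\ell_1,\dots,\ell_k$ be pairwise disjoint lanes, and put $x_i=\ell_i(0)$. Pebbles on these vertices can idle by following their lanes, so finitely many manoeuvres can be padded to a common length. To realise a group on a placement $y$ chosen among the $x_i$, it therefore suffices to show $y\Rightarrow y_\pi$ for its generators $\pi$.

Call the lanes *linked* if $x_i\Rightarrow x_j$ holds for a single pebble, for all $i,j$. A realised transitive group yields linked disjoint lanes: repeat the walks that realise the identity.

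For $i\neq j$, put pebbles on all of $x_1,\dots,x_k$ except $x_j$. There is a *slide* from $i$ to $j$ if, in some multiple of $T$ steps, the pebble on $x_i$ can move to $x_j$ while every other pebble returns to where it started. A slide remains possible when more positions are empty.

**Lemma 4.** *For linked, pairwise disjoint lanes, the slides form a connected undirected graph $\Gamma$ on $\{1,\dots,k\}$. Every permutation $\pi$ with $x\Rightarrow x_\pi$ is an automorphism of $\Gamma$.*

*Proof.* Take a walk $w$ of length $nT$ from $x_i$ to $x_j$. Consider the times $t$ at which $w(t)=\ell_a(t)$ for some $a$, which is then unique. These include $0$ and $nT$. Suppose two consecutive such times $t<t'$ belong to different lanes $a$ and $b$. Follow $\ell_a$ until time $t$, then $w$ until $t'$, then $\ell_b$ until $nT$. This walk is disjoint from all lanes other than $\ell_a,\ell_b$, so it gives a slide from $a$ to $b$. Hence the directed graph of slides is strongly connected.

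For symmetry we use an argument of Nehaniv and Rhodes (see [13, Lemma 4]). A slide from $i$ to $j$ lies on a simple directed cycle of slides. Start with only $j$ empty, and repeatedly fill the empty position from its predecessor on this cycle. This operation is injective on the finite set of arrangements whose empty position is on the cycle, so the initial arrangement recurs. The first operation is the slide from $i$ to $j$. The remaining operations undo it, so together they form a slide from $j$ to $i$.

Finally, the permutations $\pi$ with $x\Rightarrow x_\pi$ are closed under products and thus form a group. Performing $\pi^{-1}$, then a slide from $i$ to $j$, then $\pi$, gives a slide from $\pi(i)$ to $\pi(j)$. ∎

**Lemma 5.** *Let $\Gamma$ be the slide graph of $k$ linked, pairwise disjoint lanes in a graph $H$.*

1. *If $\Gamma$ contains a cycle of length $n\geq 3$, then $H$ rotates $q$ pebbles for all $2\le q<n$.*
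2. *If $\Gamma$ is not a path, then $H$ swaps.*
3. *If $k\ge6$ and $\Gamma$ is vertex-transitive but not a cycle, then $H$ shuffles.*

*Proof.* (1) Put pebbles on positions $1,\dots,q$ of the cycle. Slide the last pebble forward to position $n$, advance each of the others by one, and slide the last pebble on to position $1$.

(2) A connected graph that is not a path has a cycle or a vertex with three neighbours. In the first case apply (1). In the second, pebbles on two of the neighbours can be exchanged by parking one of them on the third.

(3) A leaf of a spanning tree is not a cut vertex. By transitivity no vertex is, so $\Gamma$ is 2-connected. It is also regular, so Fact A gives all even permutations of $k-1\ge5$ pebbles. Keep five of them. ∎

**Theorem 6.** *Suppose that a graph $H$ realises a group $G$.*

1. *If a prime $p$ divides $|G|$, then $H$ rotates $q$ pebbles for all $2\le q\le p$.*
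2. *If $G$ is not solvable, then $H$ shuffles.*

*Proof.* (1) Take an element of order $p$ and keep only the pebbles on one of its $p$-cycles. This realises $\mathbb Z_p$, which settles $q=p$. Let $p\ge3$. By Lemma 4, the slide graph of these pebbles is a connected graph on $\mathbb Z_p$ that is invariant under translation. It has an edge $\{0,d\}$ and hence contains the cycle $0,d,2d,\dots$ of length $p$. Apply Lemma 5(1).

(2) The group $G$ embeds in the product of its restrictions to its orbits, so one of these is not solvable. We may thus assume that $G$ is transitive, on $k\ge5$ pebbles. If $k=5$, then $G$ contains $\mathrm{Alt}(5)$. If $k\geq 6$, then $G$ is a transitive group of automorphisms of the slide graph. That graph is not a cycle, because dihedral groups are solvable. Apply Lemma 5(3). ∎

In particular, a board swaps if and only if $r(\mathcal B)\ge2$. For two common kinds of graphs, the conditions take a familiar form.

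**Corollary 7.** *Let $C$ be a strongly connected graph with $n$ vertices.*

1. *If $C$ is undirected (that is, symmetric) and loopless, then it swaps if and only if it is not a caterpillar.*
2. *If $C$ has a loop at every vertex, then it shuffles if and only if $n\ge5$ and $C$ is not a directed cycle with loops. A directed $n$-cycle with loops realises $\mathbb Z_n$ and only cyclic groups.*

*Proof.* (1) Suppose $C$ has a cycle of length at least three, and fill it with pebbles. In two steps they can all go forth and back, or all advance twice. So a nontrivial group is realised, and Theorem 6 applies.

A tree that is not a caterpillar contains three paths $c,a_i,b_i$ that share only $c$. The three lanes $a_ib_ia_ib_i\cdots$ have a triangle as their slide graph, so Lemma 5(2) applies.

A caterpillar can be drawn without crossings with its two colour classes on two parallel lines. Two pebbles in the same class therefore keep their order. Pebbles realising a swap must be in the same class, since $x_1$ has walks of equal length to $x_1$ and to $x_2$.

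(2) On a directed cycle with loops, pebbles keep their cyclic order, and $n$ pebbles can all stay or all advance. Shuffling clearly needs $n\geq 5$. So let $n\ge5$, and suppose $C$ is not such a cycle. Put a pebble on every vertex, with constant lanes and $T=1$. The rotations along the directed cycles of $C$ generate a realised transitive group $G$, and every non-loop edge is a slide.

If the slide graph were a cycle, then $C$ would contain two opposite edges. The group $G$ would then contain a transposition of adjacent vertices, which is not an automorphism of that cycle. So Lemma 5(3) settles $n\ge6$.

For $n=5$, a transitive group not containing $\mathrm{Alt}(5)$ is conjugate to a group of affine maps of $\mathbb F_5$. Distinct elements of such a group agree on at most one point. Hence all directed cycles of $C$ other than loops have length at least four. A cycle together with an ear gives two distinct cycles that intersect in a path. They share at least three vertices and thus two edges, a contradiction. ∎

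## 4 One-player Games

We start with the lower bounds. They use timetables in which every move is forced, so they hold for two players as well.

**Lemma 8.** *If a relevant component of a board $\mathcal B$ realises a transitive group $G$, then the word problem of $G$ reduces to explicit $\mathrm{Solve}(\mathcal B)$, and its succinct version reduces to symbolic $\mathrm{Solve}(\mathcal B)$.*

*Proof.* Let $G$ be realised at $x=(x_1,\dots,x_k)$ with length $T$, in a relevant component $C$ of $H-F_j$. After adding a detour inside $C$, the walk from Definition 2 passes through $x_1$. Split it there into a prefix and a nonempty suffix.

For $\pi\in G$, fix disjoint walks witnessing $x\xrightarrow{T}x_\pi$. Let $B_\pi$ be the sequence of $T$ snapshots that make exactly the edges of these walks available, each at its own time. It forces a token on $x_i$ to $x_{\pi(i)}$. Let $Z$ be obtained from the block of the identity by keeping only the walk of $x_1$. It returns a token on $x_1$ to $x_1$ and stops any other token.

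Choose $\tau_i\in G$ with $\tau_i(1)=i$. Given $g_1,\dots,g_N$, the timetable first offers the prefix, one edge at a time. It continues with

$$B_{\tau_i}\,B_{g_1}\cdots B_{g_N}\,B_{\tau_i^{-1}}\,Z\qquad\text{for } i=1,\dots,k,$$

and then offers the suffix. The token reaches the suffix exactly if $g_1\cdots g_N$ fixes every $i$. In that case it visits all targets, and otherwise it misses $F_j$.

Each snapshot depends on at most one $g_i$, whose index is computed from the time by simple arithmetic. This gives both reductions. ∎

For the upper bounds we use the standard passage to blocks of equal length [5]. Let $\Sigma=2^A$.

**Lemma 9.** *Let $\eta$ be a morphism from $\Sigma^*$ to a finite monoid such that $\eta(\sigma_0\cdots\sigma_{h-1})$ determines the winner. Suppose that for every $d\geq 1$, every group contained in $\eta(\Sigma^d)$ is solvable and has order without prime divisors above $r$. Then explicit $\mathrm{Solve}(\mathcal B)$ is in AC⁰⟨r⟩, and symbolic $\mathrm{Solve}(\mathcal B)$ is in PH⟨r⟩.*

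*Proof.* Some power of the set $\eta(\Sigma)$ is idempotent, so there is a $d\geq 1$ for which $\eta(\Sigma^d)$ is a semigroup. With an identity adjoined, it satisfies the hypothesis of Fact C.

Cut the timetable into blocks of length $d$ and a remainder of length less than $d$, and regard the blocks as letters. Each possible value of their product is then defined by a fixed sentence as in Fact C. This value and the remainder determine the winner.

For explicit inputs, replace the quantifiers by gates. For symbolic inputs, positions are numbers with polynomially many bits, and each block, as well as the remainder, is determined by at most $d|A|$ NP predicates. ∎

Next we record the visited targets in the graph. Call a pair $(v,I)$, with $I\subsetneq\{1,\dots,m\}$, *live* if some walk from $s$ to $v$ visits exactly the target sets indexed by $I$ and can be extended to visit all of them.

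The graph $\widehat H$ consists of the live pairs and two absorbing vertices $\top,\bot$. An edge $(v,v')$ of $H$ leads from $(v,I)$ to $(v',I')$, where $I'=I\cup\{j: v'\in F_j\}$. The latter pair is replaced by $\top$ if $I'$ is full, and by $\bot$ if it is otherwise not live. The initial vertex is obtained from $s$ in the same way.

A pair $(v,I)$ has the owner of $v$. The vertices $\top,\bot$ belong to Player 1 and have loops that are always available. Every snapshot $\sigma$ thus defines a subgraph $\widehat H_\sigma$, and Player 1 wins exactly if she can force the token to be on $\top$ at time $h$.

Backward induction solves this game while storing only a time and a set of vertices of $\widehat H$. So for every board, the symbolic problem is in PSPACE. The explicit problem is a regular language and hence in NC¹.

**Lemma 10.** *A transitive group on at least two pebbles that is realised in $\widehat H$ is realised in a relevant component.*

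*Proof.* By transitivity, all the walks involved lie in one strongly connected component of $\widehat H$. It has at least two vertices, so it consists of live pairs. These share the same set $I$, since that set can only grow along edges. The projection to $H$ is therefore injective on the component and preserves disjointness.

Take $(v,I)$ in the component, and extend a walk witnessing its liveness just until all target sets are visited. Some $F_j$ with $j\notin I$ is met only in the last vertex. The projected component is strongly connected, contains $v$ and avoids $F_j$. It thus lies in the component of $v$ in $H-F_j$, which is relevant. ∎

For a word $w\in\Sigma^*$, let $\rho(w)$ be the relation that contains $(u,v)$ if $w$ admits a walk of length $|w|$ from $u$ to $v$ in $\widehat H$. Then $\rho$ is a morphism. The permutation representation in the next proof is classical (cf. [15]). What we need is that it comes with disjoint walks.

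**Lemma 11.** *Every nontrivial group contained in $\rho(\Sigma^d)$, for $d\geq 1$, is isomorphic to a group realised in $\widehat H$.*

*Proof.* Let $e$ be the identity of the group. It is an idempotent relation, hence transitive. Among the vertices $c$ with $c\,e\,c$, being related by $e$ in both directions is an equivalence. Let $x_1,\dots,x_k$ represent its classes. Since $e=e^n$ for all $n\geq 1$, the pigeonhole principle gives

$$u\,e\,v\quad\Longrightarrow\quad u\,e\,x_i\,e\,v\ \text{ for some } i. \tag{1}$$

Let $g$ be in the group, and fix $i$. Since $e=gg^{-1}$, there is a vertex $y$ with $x_i\,g\,y\,g^{-1}x_i$. Then $y\,e\,y$, and we may replace $y$ by its representative $x_j$. If $x_{j'}$ has the same property, then $x_j\,g^{-1}x_i\,g\,x_{j'}$ and vice versa, so $j=j'$. Put $\pi_g(i)=j$. By uniqueness, $\pi_e$ is the identity and $\pi_{gg'}=\pi_g\pi_{g'}$.

This homomorphism is injective. If $\pi_g$ is the identity, then $x_i\,g\,x_i$ and $x_i\,g^{-1}x_i$ for all $i$. By (1), we get $e\subseteq g$ and $e\subseteq g^{-1}$. Hence also $g=ge\subseteq gg^{-1}=e$.

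Finally, choose walks from $x_i$ to $x_{\pi_g(i)}$ that are all admitted by one word of length $d$ with image $g$. If the walks of $i$ and $j$ meet at some time, we can change from either to the other. Then $x_i\,g\,x_{\pi_g(j)}\,g^{-1}x_j$, so $x_i\,e\,x_j$, and symmetrically $x_j\,e\,x_i$. Thus $i=j$. The walks are disjoint, and $x\xrightarrow{d}x_{\pi_g}$. ∎

**Theorem 12.** *Let $\mathcal B$ be a one-player board and $r=r(\mathcal B)$.*

1. *If $\mathcal B$ shuffles, then $\mathrm{Solve}(\mathcal B)$ is NC¹-complete for explicit timetables and PSPACE-complete for symbolic ones.*
2. *Otherwise, the explicit problem is in AC⁰⟨r⟩ and MODₚ-hard for every prime $p\le r$. The symbolic problem is in PH⟨r⟩ and ModₚP-hard for every prime $p\le r$.*

*Proof.* The lower bounds follow from Lemma 8, Fact B and Theorem 6(1). The upper bounds in (1) hold for every board.

For (2), we apply Lemma 9 to $\rho$, which determines the winner of a one-player game. By Lemma 11, a nontrivial group in $\rho(\Sigma^d)$ is isomorphic to one realised in $\widehat H$. That group embeds in the product of its restrictions to its orbits. By Lemma 10, each nontrivial restriction is realised in a relevant component. By Theorem 6, each is solvable and has order without prime divisors above $r$. Both properties pass to products and subgroups. ∎

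In case (2), the explicit problem is thus complete for AC⁰⟨r⟩ under constant-depth Turing reductions. By Corollary 7(2), every prime $r$ occurs in this case: take a directed $r$-cycle with loops and attach a sink.

**Corollary 13.** *Given a board with a reachability or explorability objective, one can decide in polynomial time whether it swaps and whether it shuffles. The smallest boards that shuffle have six vertices.*

*Proof.* For reachability, the relevant components are found by graph search. For explorability, they are the components of $H-z$ for those $z\ne s$ with the following property: the components of $H-z$ form a chain under reachability, the first contains $s$, and the last has an edge to $z$.

To test whether a fixed group with generators $\pi,\pi'$ is realised, consider the graph of triples of placements, all three moving in step. For each placement $x$, search for a nonempty path from $(x,x,x)$ to $(x,x_\pi,x_{\pi'})$. For at most five pebbles, this graph has polynomial size.

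A relevant component omits at least one vertex, so shuffling needs six vertices. The complete graph with loops on five vertices, with a sink attached, attains this. ∎

## 5 Two-player Games

With an adversary, a snapshot acts on sets of winning vertices by a monotone map that need not preserve unions. Lemma 11 then no longer applies. We can still extract a sequence of lanes, but only consecutive ones need be disjoint. This turns out to be enough for a swap.

**Lemma 14.** *Let $\ell_0,\ell_1,\dots$ be a periodic sequence of lanes, all of period $T$, and put $u_n=\ell_n(0)$. Suppose that for all $n$, the lanes $\ell_n,\ell_{n+1}$ are disjoint and $(u_n,u_{n+1})\Rightarrow(u_{n+1},u_{n+2})$. Then the graph swaps.*

*Proof.* By periodicity, all placements $(u_n,u_{n+1})$ are mutually reachable under $\Rightarrow$. Choose two lanes of the sequence that are not disjoint, with the least possible positive difference $k$ of indices. After renumbering they are $\ell_0$ and $\ell_k$. Then $k\ge2$, and $\ell_0,\dots,\ell_{k-1}$ are pairwise disjoint.

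The lane $\ell_{k-1}$ is disjoint from both $\ell_0$ and $\ell_k$. While one pebble follows it, another can change from $\ell_k$ to $\ell_0$, or back, at a time when these two meet. So the $k$ placements

$$(u_0,u_1),\ \dots,\ (u_{k-2},u_{k-1}),\ (u_{k-1},u_0) \tag{2}$$

are mutually reachable. In particular, $\ell_0,\dots,\ell_{k-1}$ are linked. By Lemma 5(2), we may assume that their slide graph is a path.

Order $u_0,\dots,u_{k-1}$ along this path. The list (2) is cyclic, so it contains an increasing pair $(u,v)$ and a decreasing pair $(u',v')$. On a path, slides lead from any decreasing pair to any other. Therefore $(u,v)\Rightarrow(u',v')\Rightarrow(v,u)$. ∎

The next proof follows differences between sets of winning vertices through the graph. A similar device relates fixed points of monotone Boolean networks to disjoint cycles [1].

**Theorem 15.** *If a board with one or two players does not swap, then its explicit problem is in AC⁰ and its symbolic problem is in PH. If it swaps, they are MOD₂-hard and ⊕P-hard, respectively.*

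*Proof.* Hardness follows from Lemma 8 and Fact B.

For a set $W$ of vertices of $\widehat H$, let $\mathrm{Pre}_\sigma(W)$ contain the Player 1 vertices with an $\widehat H_\sigma$-successor in $W$, and the Player 2 vertices whose set of $\widehat H_\sigma$-successors is nonempty and contained in $W$. This map is monotone. Whoever owns $u$,

$$u\in\mathrm{Pre}_\sigma(W)\setminus\mathrm{Pre}_\sigma(W')\quad\Longrightarrow\quad u\text{ has a successor in }W\setminus W'. \tag{3}$$

The morphism $\eta(\sigma_0\cdots\sigma_{h-1})=\mathrm{Pre}_{\sigma_0}\circ\dots\circ\mathrm{Pre}_{\sigma_{h-1}}$ determines the winner. By Lemmas 9 and 10, it suffices to show that $\widehat H$ swaps whenever some $\eta(\Sigma^d)$ contains a nontrivial group.

Let $e$ be the identity of such a group and $g$ an element of prime order $p$. Since $g=g\circ e\neq e$, the map $g$ permutes the image of $e$ nontrivially. So there are distinct sets $W_i$, for $i\in\mathbb Z_p$, with $e(W_i)=W_i$ and $g(W_{i+1})=W_i$. Each difference $D_i=W_i\setminus W_{i+1}$ is nonempty. Otherwise monotonicity would give $W_i\subseteq W_{i+1}$ for all $i$, and the sets would be equal.

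Fix words of length $d$ for $e$ and $g$. Let $e_t$ and $g_t$ be the images under $\eta$ of their suffixes from position $t$ on. For $u\in D_i$, repeated use of (3) gives two walks of length $d$ from $u$:

- an *$e$-walk*, which is in $e_t(W_i)\setminus e_t(W_{i+1})$ at time $t$ and ends in $D_i$;
- a *$g$-walk*, which is in $g_t(W_{i+1})\setminus g_t(W_{i+2})$ at time $t$ and ends in $D_{i+1}$.

Any $e$-walks for the indices $i$ and $i+1$ are disjoint, because $e_t(W_{i+1})$ separates them at time $t$. Likewise, $g_t(W_{i+2})$ separates the $g$-walks.

Fix one walk of each kind for every element of $\Omega=\{(i,u):u\in D_i\}$. Their endpoints define maps $a,b:\Omega\to\Omega$, where $a$ preserves the index $i$ and $b$ increases it by one. Choose $c\ge1$ with $a^{2c}=a^c$, and put

$$\gamma=a^c\circ b\circ a^{c-1},\qquad T=cd.$$

Let $\omega_0$ be a periodic point of $\gamma$, let $\omega_n=\gamma^n(\omega_0)$, and let $u_n$ be the vertex of $\omega_n$.

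Each $\omega_n$ lies in the image of $a^c$ and is thus fixed by $a^c$. Concatenating $e$-walks from $\omega_n$ therefore gives a lane $\ell_n$ of period $T$. The indices of $\omega_n$ and $\omega_{n+1}$ differ by one, and this remains so when $a$ is applied to both, or $b$ to both. Hence $\ell_n$ and $\ell_{n+1}$ are disjoint. For the same reason, the walks belonging to the $2c$ factors of $\gamma$ witness

$$(u_n,u_{n+1})\xrightarrow{2T}(u_{n+1},u_{n+2}).$$

Lemma 14 now shows that $\widehat H$ swaps. ∎

Parity is not in AC⁰ [10], so the explicit problem is in AC⁰ *if and only if* the board does not swap. By Toda's theorem [17], the same equivalence holds for the symbolic problem and PH, unless PH collapses. The ownership of vertices plays no role here.

It does play a role for PSPACE-hardness, because an adversary can pass five values through four vertices.

**Theorem 16.** *There is an explorability board with ten vertices whose symbolic problem is PSPACE-complete, but falls into PH⟨3⟩ when all vertices are given to Player 1.*

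*Proof.* Join $L=\{1,2,3,4\}$ and $R=\{a_1,\dots,a_5\}$ by all edges in both directions. Add a sink $z$ with an edge $a_1\to z$, and start in $a_1$. The only relevant component is $L\cup R$.

The pebbles of a realised transitive group all start on the same side, since $x_1$ has walks of equal length to all the $x_i$. At time 0 or 1 they are all in $L$, so there are at most four of them. The board does not shuffle and has $r\le3$, and Theorem 12 gives the one-player bound.

Now give $R$ to Player 2. Fix five distinct two-element sets $P_1,\dots,P_5\subseteq L$. For $\pi\in\mathrm{Alt}(5)$, let $B_\pi$ consist of the two snapshots

$$\{(a_i,u): u\in P_{\pi(i)}\}\qquad\text{and}\qquad\{(u,a_j):u\in P_j\}.$$

Suppose that after this block, $a_j$ is the only winning vertex in $R$. In the middle of the block, the winning vertices in $L$ are then those of $P_j$. Before the block, $a_i$ is winning exactly if $P_{\pi(i)}\subseteq P_j$, that is, if $\pi(i)=j$. If no vertex of $R$ wins after the block, then none wins before it.

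Let $Z$ be the block of the identity without the edges leaving $a_2,\dots,a_5$. On winning sets with at most one element, these blocks act exactly like those in Lemma 8. Use the timetable from that lemma, with a closed walk from $a_1$ through all of $L\cup R$ as the prefix and the edge $a_1\to z$ as the suffix. Just before the suffix, only $a_1$ is winning. So Player 1 wins exactly if $g_1\cdots g_N=1$, and Fact B applies. ∎

## 6 Arenas with Few Temporal Edges

So far the timetable controlled every edge. We now require all edges to be permanently available, except for a few designated *temporal* edges.

**Theorem 17.** *There is a fixed one-player arena on which symbolic explorability is PSPACE-hard with one temporal edge, and symbolic reachability is PSPACE-hard with two. This holds with or without a deadline.*

*Proof.* We reduce from the succinct word problem of $\mathrm{Alt}(5)$, storing the partial product in the time.

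Number the triples in $\mathrm{Alt}(5)\times\mathrm{Alt}(5)\times\{0,1\}$ by $1,\dots,q$, and identify them with their numbers. Write $b\leadsto b'$ if $b=(f,g,\varepsilon)$ and $b'=(fg,g',1-\varepsilon)$ for some $g'$. Put

$$M=2^q,\qquad D=\{4M+2^{b'}-2^b: b\leadsto b'\}\subseteq(3M,5M).$$

The arena has a path $c_{5M}\to\dots\to c_0$, whose first vertex is initial, and three more vertices $v,w,z$. The temporal edge is $c_0\to v$. The remaining edges are

$$v\to c_{\delta-2}\ \ (\delta\in D),\qquad v\to w\to c_{2M-3},\qquad v\to z\to z.$$

The first traversal of the temporal edge must take place at time $5M$, when the whole path has been visited. The gap between two consecutive traversals is $2M$ if the token passes through $w$, and an element of $D$ otherwise.

Given $g_1,\dots,g_N$ with $N\geq 1$, put $g_{N+1}=1$. For $0\le i\le N$, let $U_i$ contain the triples $(f,g_{i+1},i\bmod2)$, where $f$ is arbitrary except that $f=1$ if $i\in\{0,N\}$. Thus $U_0=\{b_0\}$ and $U_N=\{b_N\}$ are singletons. We have $g_1\cdots g_N=1$ exactly if there is a chain $b_0\leadsto\dots\leadsto b_N$ with $b_i\in U_i$.

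Make the temporal edge available at the *regular* times

$$\theta(i,b)=5M+4Mi+2^b-2^{b_0}\qquad(0\le i\le N,\ b\in U_i),$$

and at the time $\theta^*=\theta(N,b_N)+2M$. A circuit of polynomial size describes this set.

Two regular times differ by less than $M$ if their indices $i$ agree, and by more than $7M$ if their indices differ by at least two. For consecutive indices, the difference $\theta(i+1,b')-\theta(i,b)$ lies in $(3M,5M)$. It belongs to $D$ exactly if $b\leadsto b'$, because a nonzero difference of two powers of two determines both. Finally, $\theta^*$ exceeds every regular time other than $\theta(N,b_N)$ by more than $5M$.

Consequently, the only possible gap of $2M$ is the one ending at $\theta^*$, and a traversal at $\theta^*$ is possible exactly if a chain exists. An exploring play must visit $w$ and later $z$, so it needs such a gap. Conversely, a play that traverses the temporal edge at $\theta^*$ has visited $w$ and can finish in $z$.

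For reachability of $z$, make $v\to z$ a second temporal edge, available only at time $\theta^*+1$. In both cases, imposing the deadline $\theta^*+2$ changes nothing. ∎

For one-player reachability with a deadline, the second edge is necessary unless NP = PSPACE. With one temporal edge, a shortest winning walk uses it at most once, since the part after its last use could follow its first use instead. One can guess the time of that use, and check for a static walk of the required length by repeated squaring of the adjacency matrix.

## 7 Conclusion

On a fixed arena, the complexity of one-player temporal games with a deadline can be read off the static graph. Two pebbles decide whether the game can count, and five decide whether it simulates arbitrary polynomial-space computations, assuming that no class PH⟨r⟩ equals PSPACE. In between, the moduli that appear are all the primes up to a bound. The number of temporal edges gives no comparable hierarchy, since one already makes explorability PSPACE-hard.

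For symbolic one-player games that do not shuffle, we have located the hierarchy containing each problem, but not its exact level. We also do not know whether $r(\mathcal B)$ can be computed in polynomial time in that case. The main open question concerns two-player boards that swap but do not shuffle. By Theorem 16, a criterion for these would have to depend on the ownership of vertices, unless PH⟨3⟩ = PSPACE. The first undecided case is whether an adversary can add any power when $r(\mathcal B)=2$.
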